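# Two-Scale Doubly Robust Proximal Causal Learning for Continuous Treatments: Minimax Rates from Global Bridge Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal learning identifies the effect of a continuous treatment under unmeasured confounding by means of two bridge functions. Doubly robust (DR) estimators in this framework reach mean squared error (MSE) $O(n^{-4/5})$ at a given dose, provided that the estimated bridges are accurate at or around that dose. However, the usual guarantees for bridge learners are averages over all doses. We determine, up to constants, the minimax risk under such guarantees, for all levels of the two bridge errors and all orders of smoothness in the dose. The upper bound comes from a new two-scale DR estimator, which needs only the projected error of the treatment bridge. In the twice differentiable model of Wu et al. (2024), with both global errors bounded by $\epsilon$, the bridges contribute a term of exact order $\epsilon^{54/35}$ to the minimax error. Every regression on the DR pseudo-outcome pays at least $\epsilon^{4/3}$. In particular, MSE $O(n^{-4/5})$ is attainable if and only if $\epsilon=O(n^{-7/27})$. We also find the minimax rate in integrated loss.

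## 1 Introduction

Many causal questions concern a dose, such as the amount of a drug or the intensity of a policy. In observational data, the dose and the outcome often share unmeasured causes. Proximal causal learning (Miao et al., 2018; Cui et al., 2024) removes the resulting bias with two proxy variables, an outcome bridge $h_0$ and a treatment bridge $q_0$.

Wu et al. (2024) introduced the proximal kernel doubly robust (PKDR) estimator for continuous treatments. Their main result (their Theorem 6.4) assumes that $h_0$ and the conditional densities are twice differentiable in the dose. It gives MSE $O(n^{-4/5})$ when the product of the bridge errors is $o(n^{-2/5})$. Ham et al. (2026) later developed inference by regression on a DR pseudo-outcome.

However, both analyses need *local* accuracy. The first uses the bridge errors at the target dose, and the second uses their supremum over nearby doses. Bridges fitted by one optimization over all doses come instead with *global* $L_2$ guarantees, as in Theorem 6.2 of Wu et al. (2024).

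Passing from global to local accuracy raises two difficulties. First, a small global error can be concentrated at the target dose. Second, it cannot simply be averaged away, because $q_0$ solves an ill-posed equation and can vary rapidly in the dose even when the densities do not.

To overcome them, we use the treatment bridge at two scales. A smoothed version enters at a fine bandwidth, and the part removed by smoothing is restored at a coarse bandwidth. We then show that no other use of the estimated bridges has a better rate.

**Contributions.**

1. We propose a two-scale DR estimator and bound its bias and variance using global errors. The bound needs neither smoothness of $q_0$ nor an ill-posedness condition for it.
2. We determine the pointwise minimax rate for all smoothness orders and error levels, with errors measured in any $L_p$ norm over doses. The lower bound holds in a latent-variable model with complete proxies and unique bridges.
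3. In the model of Wu et al. (2024), we show that global errors $O(n^{-7/27})$ are necessary and sufficient for MSE $O(n^{-4/5})$. Pseudo-outcome regression needs errors $O(n^{-3/10})$ or smaller, and no global error level suffices for PKDR.
4. We determine the minimax rate in integrated loss and give a first-order bias and variance expansion.

## 2 Background

**Proximal causal learning.** Miao et al. (2018) established identification through the outcome bridge, and Cui et al. (2024) introduced the treatment bridge and the DR estimator. For continuous treatments, the closest works are Wu et al. (2024) and Ham et al. (2026). The latter avoid smoothness assumptions on the bridges, and their pseudo-outcome also appears in Yang et al. (2023). Bozkurt et al. (2025, 2026) give DR estimators that avoid density ratios. Bounding a DR remainder by one strong error times one projected error is a known device (Kallus et al., 2021; Bennett et al., 2023), and we use it too.

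**Causal inference for continuous treatments.** Without hidden confounding, Kennedy et al. (2017) and Colangelo and Lee (2020) obtain pointwise rates from local nuisance errors. Bonvini and Kennedy (2022) and Kim and Wang (2026) exploit Hölder or kernel structure in the covariates. Kim (2026) points out the mismatch between pointwise requirements and $L_2$ guarantees for heterogeneous effects, and avoids it with a well-specified kernel model. We assume no structure in the covariates or the proxies.

**Limits of black-box nuisance estimation.** We adopt the structure-agnostic formulation of Balakrishnan et al. (2023), in which the statistician receives nuisance estimates together with bounds on their errors. In that formulation the product of errors is optimal for many regular functionals (Jin and Syrgkanis, 2025). Our lower bound uses random-sign mixtures as in Robins et al. (2009), localized as in Kennedy et al. (2024). Its new ingredient is a latent confounder that exactly cancels the observable trace of the signs. Our upper bound uses a commutator estimate in the style of Friedrichs (1944).

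## 3 Proximal Causal Inference

**Problem setup.** We observe $n$ independent copies of $(A,Z,W,X,Y)\sim P$. Here $A\in[0,1]$ is the dose, $Y$ the outcome and $X$ the covariates, while $Z$ and $W$ are the treatment and outcome proxies. The confounder $U$ is unobserved. The target is $\beta(a)=\mathbb E[Y(a)]$.

**Assumption 3.1 (Proximal model).** We have $Y=Y(A)$, $p(a\mid U,X)>0$, and
$$Y(a)\perp A\mid U,X,\qquad Y\perp Z\mid A,U,X,\qquad W\perp(A,Z)\mid U,X.$$
Given $(A,X)$, each proxy is complete for $U$ and for the other proxy. There are bridges satisfying
$$\mathbb E[Y-h_0(A,W,X)\mid A,Z,X]=0,\qquad \mathbb E[q_0(A,Z,X)\mid A,W,X]=\frac1{p(A\mid W,X)}.\tag{1}$$

Then $\beta(a)=\mathbb E[h_0(a,W,X)]$ (Miao et al., 2018; Cui et al., 2024). Our upper bounds use Assumption 3.1 only through this formula and (1).

For $\alpha>0$, let $\|f\|_{C^\alpha}$ be the Hölder norm on $[0,1]$. It is the sum of the sup norms of the derivatives of orders $0,\dots,j$, where $j=\lceil\alpha\rceil-1$, plus the $(\alpha-j)$-Hölder constant of $f^{(j)}$. We set $\|f\|_{C^0}=\sup|f|$, without requiring continuity. On an interval of length $\Delta$, $f$ is within $\|f\|_{C^\alpha}\Delta^\alpha$ of its Taylor polynomial of degree less than $\alpha$, which we take to be zero if $\alpha=0$.

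We treat the estimates $\hat h,\hat q$ as fixed functions. If they are trained on an independent sample, our upper bounds hold conditionally on it. Fix $s>0$, $t\ge0$, $m\ge0$ and $L\ge2$.

**Assumption 3.2 (Regularity in the dose).** For all $(z,w,x)$:

1. $\|h_0(\cdot,w,x)\|_{C^s}\le L$.
2. Given $(W,X)=(w,x)$, the pair $(A,Z)$ has a density with respect to $da\times\mu$, and the map $a\mapsto p(a,\cdot\mid w,x)\in L_1(\mu)$ has $C^t$ norm at most $L$.
3. $|q_0|\le L$ and $\mathbb E[Y^2\mid A,Z,W,X]\le L^2$.
4. $|\hat h|\le L$ and $\|\hat q(\cdot,z,x)\|_{C^m}\le L$.

The case $s=t=2$, $m=0$ is a quantitative form of the hypotheses of Wu et al. (2024). They also assume smoothness of $p(a,w\mid z,x)$. We do not need it, although the laws in our lower bounds have it.

Write $f_u=f(u,\cdot)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P_{W,X})$. For $\nu\in[0,1]$, let $\|f\|_{(\nu)}$ be the $L_{1/\nu}[0,1]$ norm of $u\mapsto\|f_u\|$. Put $\operatorname{proj}(\cdot)=\mathbb E[\,\cdot\mid A,W,X]$.

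**Assumption 3.3 (Bridge errors).** For given $\epsilon,\delta\in(0,1]$,
$$\|\hat h-h_0\|_{(\nu)}\le\epsilon,\qquad\|\operatorname{proj}(\hat q-q_0)\|_{(\nu)}\le\delta.$$

Equation (1) and Assumption 3.2 give $1/L\le p(A\mid W,X)\le L$. Hence $\nu=1/2$ corresponds, up to a factor $\sqrt L$, to the global $L_2(P)$ errors. The value $\nu=0$ corresponds to the error at the worst dose.

Define the minimax risks
$$\mathfrak R_n(a)=\inf_{\hat\beta}\sup_{(P,\hat h,\hat q)}\big(\mathbb E|\hat\beta(a)-\beta(a)|^2\big)^{1/2},\qquad 
\mathfrak R_n^{\rm int}=\inf_{\hat\beta}\sup_{(P,\hat h,\hat q)}\Big(\mathbb E\int_0^1|\hat\beta-\beta|^2\Big)^{1/2}.$$
The suprema run over all triples satisfying Assumptions 3.1–3.3. The estimator may use the sample, both functions $\hat h,\hat q$, and all the constants. The symbols $\lesssim$ and $\asymp$ hide factors depending only on $(s,t,m,L,\nu)$.

**Existing estimators.** With $\mathbb E_n$ the sample mean, the PKDR estimator is
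$$\mathbb E_n\Big[\hat h(a,W,X)+\tfrac1bK\big(\tfrac{A-a}b\big)\hat q(a,Z,X)\{Y-\hat h(a,W,X)\}\Big].$$
The DR pseudo-outcome, granted the true marginal laws, is
$$\Gamma=p(A)\hat q(A,Z,X)\{Y-\hat h(A,W,X)\}+\int\hat h(A,w,x)\,dP(w,x).$$

**Proposition 3.4.** *Let $s=t=2$, $m=0$, $\nu=1/2$ and $\delta=\epsilon$.*

1. *For every $\epsilon$ and $n$, the worst-case error of PKDR at $a$ is at least $1$.*
2. *Every estimator computed from $(A_i,\Gamma_i)_{i\le n}$ alone has worst-case root MSE $\gtrsim\epsilon^{4/3}$ at $a$.*

By the first part, the norms in Theorem 6.4 of Wu et al. (2024) must be read as norms at the fixed dose $a$. Their global nuisance bounds therefore do not verify its hypotheses. Section 4 introduces an estimator that works from global bounds, Section 5 studies the smoothed bridges, and Section 6 gives the rates. All proofs are in the appendix.

## 4 Two-Scale Proximal Estimation

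### 4.1 The Estimator

All bandwidths lie in $(0,1]$ and are rounded down to powers of two. Rounding preserves weak inequalities between them and affects only constants.

For a bandwidth $\Delta$, divide $[0,1]$ into cells of length $\Delta$. Put $k=\lceil s+t+m\rceil$. Let $\Pi_\Delta$ and $\mathcal K_\Delta$ be the orthogonal projections of $L_2[0,1]$ onto the functions that are polynomials on each cell, of degree at most $k$ and $3k$ respectively. Write $\Pi_\Delta(a,u)$ and $K_\Delta(a,u)$ for their kernels. The kernels vanish unless $a$ and $u$ share a cell. Expansion in Legendre polynomials shows that they are bounded by $(3k+1)^2/\Delta$.

Choose bandwidths with $b\le\ell\wedge r$. We first smooth both estimates in their dose argument:
$$\tilde h=\Pi_\ell\hat h,\qquad\tilde q=\Pi_r\hat q.$$
The **two-scale DR estimator** is
$$\hat\beta(a)=\mathbb E_n\Big[\tilde h(a,W,X)+\big\{K_b(a,A)\,\tilde q+K_r(a,A)\,(\hat q-\tilde q)\big\}\big\{Y-\tilde h(A,W,X)\big\}\Big],\tag{2}$$
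where $\hat q$ and $\tilde q$ are evaluated at $(A,Z,X)$. No bridge is refitted.

**Remark 4.1.** The degrees are chosen for convenience. For $s=t=2$ and $m=0$, the same proofs work with piecewise linear $\tilde h$, piecewise constant $\tilde q$, and kernels $K_b,K_r$ of degree two.

### 4.2 Bias Decomposition

For a bounded function $g(z,x)$, define
$$(S_ug)(w,x)=\int g(z,x)\,p(u,z\mid w,x)\,d\mu(z).$$
The treatment bridge equation says that $S_uq_{0,u}=1$. Introduce the residuals
$$d=h_0-\tilde h,\qquad\hat e_u=S_u\hat q_u-1,\qquad\tilde e_u=S_u\tilde q_u-1,$$
and their products $\hat R(u)=\langle\hat e_u,d_u\rangle$ and $\tilde R(u)=\langle\tilde e_u,d_u\rangle$. Since $\hat e=p(A\mid W,X)\operatorname{proj}(\hat q-q_0)$, we have $\|\hat e\|_{(\nu)}\le L\delta$.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2,*
$$\mathbb E\hat\beta-\beta=(\mathcal K_b\beta-\beta)+\mathcal K_r\hat R+(\mathcal K_b-\mathcal K_r)\tilde R.\tag{3}$$

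The raw remainder $\hat R$ may be concentrated near $a$, but it is averaged over the wide cell of length $r$. The remainder $\tilde R$ contains the error caused by smoothing $\hat q$. Its polynomial part is removed by $\mathcal K_b-\mathcal K_r$.

**Remark 4.3.** Suppose that both estimates are frozen at $a$, so that $\hat h_u\equiv\hat h_a$ and $\hat q_u\equiv\hat q_a$. Then (2) is PKDR with kernel $K_b$. Moreover, $\tilde R=\hat R$ has bounded $C^{s\wedge t}$ norm, so (3) gives bias $O(b^{s\wedge t}+\|d_a\|\|\hat e_a\|)$. This recovers the fixed-dose rate of Wu et al. (2024).

## 5 Nuisance Function Smoothing

For $y\in(0,1]$, write
$$y^{[\alpha]}=y^{\alpha/(\alpha+\nu)},$$
with $y^{[\alpha]}=y$ when $\nu=0$. Up to constants, this is the largest height of a $C^\alpha$ bump with $L_{1/\nu}$ norm $y$. Set
$$\eta=\epsilon^{[s]},\qquad\gamma=t\wedge(m+1).$$
In the following lemmas, Assumptions 3.1–3.3 hold. Polynomials are in the dose, with coefficients that are functions of $(w,x)$.

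**Lemma 5.1 (Outcome bridge).** *Let $\ell=\eta^{1/s}$. Then $\sup_u\|d_u\|\lesssim\eta$. On each cell of length $r$ there is a polynomial $H$ of degree at most $k$ with $\|H_u\|\lesssim\eta$ and $\|d_u-H_u\|\lesssim\eta\wedge r^s$.*

The treatment bridge is harder, because $\tilde q$ need not be close to $q_0$. Nevertheless, $\tilde q$ approximately solves the bridge equation at every dose.

**Lemma 5.2 (Treatment bridge).** *We have $\sup_u\|\tilde e_u\|\lesssim r^\gamma+\delta r^{-\nu}$. On each cell of length $r$ there is a polynomial $Q$ of degree at most $2k$ with $\|\tilde e_u-Q_u\|\lesssim r^t$.*

## 6 Theoretical Results

We begin with a finite-sample bound. Put
$$G_0(r)=\eta r^t\vee\big\{r^{m+1}(\eta\wedge r^s)\big\}.$$

**Theorem 6.1.** *Under Assumptions 3.1–3.3, let $\ell=\eta^{1/s}$ and $b\le\ell\wedge r$. For every $a\in[0,1]$,*
$$|\mathbb E\hat\beta(a)-\beta(a)|\lesssim b^s+\eta\delta r^{-\nu}+\mathbb I(r>b)\,G_0(r),\qquad\operatorname{Var}\hat\beta(a)\lesssim\frac1{nb}.$$

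Our main result says that optimizing this bound gives the minimax rate. Define
$$\rho=(\eta\delta)^{[s]}\wedge\Big\{\eta\,\delta^{[t]}\vee\Big(\eta\,\delta^{[m+1]}\wedge(\eta\delta)^{[s+m+1]}\Big)\Big\}.\tag{4}$$

**Theorem 6.2 (Pointwise minimax rate).** *For all $n\ge1$, $\epsilon,\delta\in(0,1]$ and $a\in[0,1]$,*
$$\mathfrak R_n(a)\asymp n^{-1/2}+\big(n^{-s/(2s+1)}\wedge\eta\big)+\rho.$$
*If $\eta>n^{-s/(2s+1)}$, the rate is attained by (2) with the bandwidths in (6) below. Otherwise it is attained by $\mathbb E_n\tilde h(a,W,X)$. The lower bound remains valid if the unprojected error of $\hat q$ is also required to be at most $\delta$.*

Thus the regression rate $n^{-s/(2s+1)}$ is attainable if and only if $\rho\lesssim n^{-s/(2s+1)}$.

**Remark 6.3.** For $\nu=0$ we get $\rho=\epsilon\delta$, so the familiar product is optimal under worst-dose guarantees. For global errors in the model of Wu et al. (2024), formula (4) becomes
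$$\rho=(\epsilon\delta)^{4/5}\vee\big(\epsilon^{4/5}\delta^{2/3}\wedge\epsilon^{24/35}\delta^{6/7}\big),$$
which is not a function of $\epsilon\delta$. The fixed choice $(\ell,r,b)=(n^{-14/135},n^{-2/15},n^{-1/5})$ gives MSE $O(n^{-4/5})$ whenever both errors are $O(n^{-7/27})$.

Next we consider the whole curve.

**Theorem 6.4 (Integrated minimax rate).** *For $\nu=1/2$, all $n\ge1$ and all $\epsilon,\delta\in(0,1]$,*
$$\mathfrak R_n^{\rm int}\asymp n^{-1/2}+\big(n^{-s/(2s+1)}\wedge\epsilon\big)+\big(\epsilon^{[s]}\delta\wedge\epsilon\,\delta^{[\gamma]}\big).$$

The table compares the results for $s=t=2$, $\nu=1/2$ and $\delta=\epsilon$.

| Procedure and loss | Worst-case nuisance term | Largest $\epsilon$ giving MSE $O(n^{-4/5})$ |
|---|---|---|
| PKDR, pointwise, $m=0$ | at least $1$ | none |
| Pseudo-outcome regression, pointwise, $m=0$ | at least $\epsilon^{4/3}$ | at most $n^{-3/10}$ |
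| **Minimax, pointwise, $m=0$** | $\epsilon^{54/35}$ | $n^{-7/27}$ |
| **Minimax, pointwise, $m\ge1$** | $\epsilon^{8/5}$ | $n^{-1/4}$ |
| **Minimax, integrated, any $m$** | $\epsilon^{9/5}$ | $n^{-2/9}$ |

**Remark 6.5.** Wu et al. (2024) apply their theorem with global errors of order $n^{-1/4}$. If $\hat q$ is only known to be bounded, the minimax MSE at this accuracy is of order $n^{-27/35}$. No estimator can then guarantee $n^{-4/5}$. If $\hat q$ is uniformly Lipschitz in the dose, $n^{-4/5}$ is attainable exactly when $\epsilon\delta\lesssim n^{-1/2}$.

Finally, we give the counterpart of their bias and variance expansion.

**Theorem 6.6.** *Let $s=t=2$, $m=0$ and $\nu=1/2$. Fix $P$ with $\beta$ twice continuously differentiable. Let Assumptions 3.1–3.3 hold with bounds $\epsilon=\delta=\epsilon_n$, where $n^{-1/3}\le\epsilon_n=o(n^{-7/27})$. Take $\ell=\epsilon_n^{2/5}$, $r=\epsilon_n^{18/35}$ and $b=n^{-1/5}$. Then*
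$$\mathbb E\hat\beta(a)-\beta(a)=o(n^{-2/5}).$$
*Suppose also that $\|\hat q-q_0\|_{L_2(P)}=o(r^{1/2})$, that $q_{0,u}\to q_{0,a}$ uniformly as $u\to a$, and that $V(u)=p(u)\,\mathbb E[q_0^2(Y-h_0)^2\mid A=u]$ is continuous at $a$. Then*
$$\operatorname{Var}\hat\beta(a)=\frac{K_b(a,a)}n\{V(a)+o(1)\},\qquad K_b(a,a)\asymp b^{-1}.$$

The condition $\epsilon_n\ge n^{-1/3}$ is no restriction, since an error bound can always be enlarged.

## 7 Conclusion

We determined how accurately a proximal dose-response curve can be estimated from bridge estimates with global error guarantees. The answer is polynomially better than what PKDR or pseudo-outcome regression can guarantee, and an explicit two-scale estimator attains it.

**Limitations and future work.** The optimal bandwidths use the smoothness orders and upper bounds on the errors; we do not study adaptation. The outcome bridge error is measured without projection. The lower bounds concern worst-case estimates with the stated accuracy, so a particular learner may do better, as may a method that exploits structure in the covariates. We report no experiments.

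## References

- Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
- Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.
- Bozkurt, B., Zenati, H., Meunier, D., Xu, L., and Gretton, A. (2025). Density ratio-free doubly robust proxy causal learning. arXiv:2505.19807.
- Bozkurt, B., Galashov, A., Meunier, D., Shen, Z., Gretton, A., and Zenati, H. (2026). Doubly robust proxy causal learning with neural mean embeddings. arXiv:2605.09514.
- Colangelo, K. and Lee, Y.-Y. (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.
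- Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *JASA* 119.
- Friedrichs, K. O. (1944). The identity of weak and strong extensions of differential operators. *Trans. AMS* 55.
- Ham, D., Wu, S., and Cui, Y. (2026). Debiased inference for proximal dose-response function. arXiv:2608.00404.
- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Kallus, N., Mao, X., and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.
- Kennedy, E. H., Ma, Z., McHugh, M. D., and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *JRSS B* 79.
- Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.
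- Kim, S.-J. (2026). Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958.
- Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.
- Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Wu, Y., Fu, Y., Wang, S., and Sun, X. (2024). Doubly robust proximal causal learning for continuous treatments. *ICLR*. arXiv:2309.12819.
- Yang, Y., Kuchibhotla, A. K., and Tchetgen Tchetgen, E. (2023). Forster–Warmuth counterfactual regression: A unified learning approach. arXiv:2307.16798.

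## Appendix A: Proofs and Derivations

Throughout, $b_n=n^{-1/(2s+1)}$, and $c>0$ is a sufficiently small constant. We fix a smooth even function $B:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$.

Let $I$ be the cell of length $\Delta$ containing $u$. The kernel bound and the inequalities of Minkowski and Hölder give
$$\|(\Pi_\Delta f)_u\|+\|(\mathcal K_\Delta f)_u\|\lesssim\frac1\Delta\int_I\|f_{u'}\|\,du'\le\Delta^{-\nu}\|f\|_{(\nu)}.\tag{5}$$
Both projections are also bounded in sup norm on each cell. Since they reproduce polynomials, they approximate a function of bounded $C^s$ norm to within $O(\Delta^s)$. Their boundedness also gives $|\tilde h|,|\tilde q|\lesssim1$.

### A.1 Proof of Proposition 3.4

Let $A$ be uniform and let $U,Z,W,X$ be constant, so that $q_0=1$.

For the first part, take $Y=0$, $\hat h(u)=\mathbb I(u=a)$ and $\hat q(u)=\mathbb I(u\ne a)$. Both global errors vanish. PKDR equals $1$, while $\beta(a)=0$.

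For the second part, put $\Delta=\epsilon^{2/3}$ and $g(u)=c\Delta B((u-a)/\Delta)$. For $\sigma=\pm1$, take
$$h_0=\sigma g^2,\qquad Y=h_0(A),\qquad\hat h=\sigma(g^2+g),\qquad\hat q=1+g.$$
The assumptions hold because $\|g^2\|_{C^2}\lesssim c^2$ and $\|g\|_{L_2}\lesssim c\epsilon$. For both signs, $\Gamma=-\sigma(1+g)g+\sigma(g^2+g)=0$. Hence $(A,\Gamma)$ has the same law in the two cases, although $\beta(a)=\sigma c^2\epsilon^{4/3}$. ∎

### A.2 Proof of Theorem 4.2

For bounded $g(a,z,x)$, the first equation in (1) gives
$$\mathbb E[g(A,Z,X)\{Y-\tilde h(A,W,X)\}]=\mathbb E[g(A,Z,X)\,d(A,W,X)]=\int_0^1\langle S_ug_u,d_u\rangle\,du.$$
Put $D(u)=\langle1,d_u\rangle=\beta(u)-\mathbb E\tilde h(u,W,X)$. Applying the identity to (2) yields
$$\mathbb E\hat\beta=\beta-D+\mathcal K_b(D+\tilde R)+\mathcal K_r(\hat R-\tilde R).$$
As $b\le\ell$, the function $u\mapsto\mathbb E\tilde h(u,W,X)$ is a polynomial of degree at most $k$ on each cell of length $b$. Therefore $\mathcal K_bD-D=\mathcal K_b\beta-\beta$, which proves (3). ∎

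### A.3 Proof of Lemma 5.1

Write $d=(h_0-\Pi_\ell h_0)+\Pi_\ell(h_0-\hat h)$. By (5), $\|d_u\|\lesssim\ell^s+\epsilon\ell^{-\nu}\asymp\eta$.

If $r>\ell$, then $\eta\lesssim r^s$ and we take $H=0$. If $r\le\ell$, then $\tilde h$ is a polynomial on the cell. We let $H$ be the Taylor polynomial of $h_0$ there, minus $\tilde h$. Then $\|d_u-H_u\|\lesssim r^s\le\eta$, and the triangle inequality gives $\|H_u\|\lesssim\eta$. ∎

### A.4 Proof of Lemma 5.2

Fix a cell $I$ of length $r$. Define $S_u^\circ$ like $S_u$, with the density replaced by its Taylor polynomial in the dose on $I$. For $u,u'\in I$, Assumption 3.2 gives
$$|(S_u-S_u^\circ)g|\lesssim r^t\sup|g|,\qquad|(S_u-S_{u'})g|\lesssim r^{t\wedge1}\sup|g|.$$
The first bound proves the second claim, with $Q_u=S_u^\circ\tilde q_u-1$.

For the first claim, write $(Sg)_u=S_ug_u$ and consider the commutator $\mathcal Cg=S\Pi_rg-\Pi_rSg$. Since $\Pi_r1=1$,
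$$\tilde e=\Pi_r\hat e+\mathcal C\hat q.$$
By (5), the first term has norm $O(\delta r^{-\nu})$. For the second, note that
$$(\mathcal Cg)_u=\int_I\Pi_r(u,u')\,(S_u-S_{u'})g_{u'}\,du',\qquad\text{so}\qquad|\mathcal Cg|\lesssim r^{t\wedge1}\sup_I|g|\quad\text{on }I.$$
Let $T$ be the Taylor polynomial of $\hat q$ on $I$. Then $|T|\lesssim1$ and $|\hat q-T|\lesssim r^m$. Hence
$$|\mathcal C(\hat q-T)|\lesssim r^{(t\wedge1)+m}\le r^\gamma.$$
Both $T$ and $S^\circ T$ are polynomials of degree at most $k$, so
$$\mathcal CT=(\mathrm{Id}-\Pi_r)ST=(\mathrm{Id}-\Pi_r)(S-S^\circ)T=O(r^t).$$
Since $r^t\le r^\gamma$, adding the three bounds proves the claim. ∎

### A.5 Proof of Theorem 6.1

We bound the three terms of (3). The first is $O(b^s)$. For the second, Lemma 5.1 gives $|\hat R(u)|\lesssim\eta\|\hat e_u\|$. Then (5) gives $|\mathcal K_r\hat R(a)|\lesssim\eta\delta r^{-\nu}$.

The third term vanishes if $r=b$. Otherwise, let $I$ be the cell of length $r$ containing $a$. It includes the cell of length $b$ containing $a$. Take $H$ and $Q$ on $I$ from the two lemmas. The function $\langle Q_u,H_u\rangle$ is a polynomial of degree at most $3k$, so $\mathcal K_b-\mathcal K_r$ annihilates it on $I$. For $u\in I$,
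$$\begin{aligned}|\tilde R(u)-\langle Q_u,H_u\rangle|&\le\|\tilde e_u\|\,\|d_u-H_u\|+\|\tilde e_u-Q_u\|\,\|H_u\|\\
&\lesssim(r^t+r^{m+1}+\delta r^{-\nu})(\eta\wedge r^s)+\eta r^t\\&\lesssim G_0(r)+\eta\delta r^{-\nu}.\end{aligned}$$
Sup-norm boundedness of the projections completes the bias bound.

For the variance, recall that $\hat q,\tilde q,\tilde h$, the density of $A$ and $\mathbb E[Y^2\mid A]$ are bounded. The summand in (2) therefore has second moment $O(1+b^{-1}+r^{-1})=O(b^{-1})$. This holds for any choice of $\ell$. ∎

### A.6 Proof of Theorems 6.2 and 6.4: Upper Bounds

**A characterization of $\rho$.** Let $G(r)=r^s\wedge G_0(r)$. The function $r^\nu G(r)$ is continuous, tends to zero as $r\to0$, and equals $\eta\ge\eta\delta$ at $r=1$. So some $r_*\in(0,1]$ satisfies $G(r_*)=\eta\delta r_*^{-\nu}$.

This common value is $\rho$. For $\nu=0$ this is immediate. For $\nu>0$, the decreasing curve $\eta\delta r^{-\nu}$ meets the four nondecreasing monomials
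$$r^s,\qquad\eta r^t,\qquad\eta r^{m+1},\qquad r^{s+m+1}$$
at the four heights appearing in (4). The crossing height of a minimum or maximum of nondecreasing functions is the minimum or maximum of their crossing heights, which gives (4). Since $G_0\le\eta$ on $(0,1]$, we also have $\rho\le\eta$.

**Pointwise loss.** If $\eta\le b_n^s$, Lemma 5.1 shows that $\mathbb E_n\tilde h(a,W,X)$ has root MSE $O(\eta+n^{-1/2})$. Otherwise take
$$\ell=\eta^{1/s},\qquad b=b_n\vee\rho^{1/s},\qquad r=r_*\vee b.\tag{6}$$
Then $b\le\ell\wedge r$ and $\eta\delta r^{-\nu}\lesssim\rho$. If $r>b$, then before rounding $r=r_*$ and $r_*^s>\rho$. This forces $G_0(r_*)=\rho$. Theorem 6.1 now gives root MSE $O(b_n^s+\rho)$.

**Integrated loss.** If $\epsilon\le b_n^s$, the estimator $\mathbb E_n\hat h(\cdot,W,X)$ has error $O(\epsilon+n^{-1/2})$. Otherwise take $b=b_n$. The standard deviation and the first term of (3) are then $O(b_n^s)$. We use the better of the following two tunings.

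First, take $\ell=\eta^{1/s}\ge b$ and $r=b$. The remaining bias satisfies $\|\mathcal K_b\hat R\|_{L_2}\le\|\hat R\|_{L_2}\lesssim\eta\delta$.

Second, take $\ell=b$ and $r=b\vee\delta^{1/(\gamma+1/2)}$. As $\Pi_b$ is an $L_2$ contraction, $\|d\|_{(1/2)}\lesssim b^s+\epsilon\lesssim\epsilon$. Summing the kernel bound over cells and applying Cauchy–Schwarz gives
$$\|\mathcal K_r\hat R\|_{L_2}\lesssim r^{-1/2}\|\hat R\|_{L_1}\lesssim r^{-1/2}\epsilon\delta\lesssim\epsilon\,\delta^{[\gamma]}.$$
The last term of (3) vanishes if $r=b$. If $r>b$, Lemma 5.2 bounds its $L_2$ norm by
$$2\|d\|_{(1/2)}\sup_u\|\tilde e_u\|\lesssim\epsilon\,\delta^{[\gamma]}.\qquad∎$$

### A.7 Proof of Theorems 6.2 and 6.4: Lower Bounds

It suffices to prove each term of the rates separately. Steps 1–6 treat the nuisance terms, and Step 7 treats the sampling terms. No lengths are rounded here.

We construct two families of proximal models with the same $\hat h$ and $\hat q$. Their dose-response curves have opposite signs, but their mixtures are hard to distinguish.

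**Step 1: Building blocks.** By reflection, assume $a\le1/2$. Fix $r\in(0,1]$, put $\ell=\eta^{1/s}$, and write $v=u-a$. Define
$$\theta_1=r^t\wedge\frac{r^s}\eta\wedge\delta r^{-\nu},\qquad\theta_2=\Big\{r^{m+1}\Big(1\wedge\frac{r^s}\eta\Big)\Big\}\wedge\delta r^{-\nu},\qquad\theta=\theta_1\vee\theta_2.$$
Then
$$\eta\theta=G(r)\wedge\eta\delta r^{-\nu},\qquad\theta\le1\wedge\frac{r^s}\eta.\tag{7}$$
Let
$$g(u)=c\theta_1\{B(8v/r)-c_0B(8v/r-3)\},$$
where $c_0\in[1/2,1]$ is chosen so that $\int_0^1g=0$. This is possible because the second bump lies inside $[0,1]$, as does at least half of the first.

With $\mathbf i=(1,0)^\top$ and $\tau=c^2\theta_2r^{-m}$, set
$$J(u)=\begin{pmatrix}r&v\\-v&r\end{pmatrix},\qquad\xi(u)=c\,r^{m+1}\cos(2\pi v)\,J(u)^{-1}\mathbf i,\qquad\zeta(u)=\frac\tau c\,J(u)^{-\top}\mathbf i.$$
Finally, set
$$e(u)=g(u)+\tau\xi_1(u)=g(u)+\frac{c^3\theta_2\cos(2\pi v)}{1+v^2/r^2},\qquad\varphi(u)=c\eta B(v/\ell).$$
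The matrix $J$ will measure how strongly $Z$ reflects $U$. It is affine in the dose, but its inverse varies at scale $r$.

**Step 2: The models.** Let $\mathcal T\subset\mathbb R^2$ be the vertices of an equilateral triangle centered at zero with radius $\sqrt2$. The uniform law on $\mathcal T$ has mean zero and identity covariance, and every function on $\mathcal T$ is affine. Densities on finite sets are taken relative to the uniform law, and $\operatorname{av}$ denotes a uniform average.

Let $\sigma=\pm1$, and let $\lambda:[0,1]\to\{\pm1\}$ have integral zero. Generate the data as follows.

1. Draw $X$ uniformly on $[0,1]$ and, independently, $U$ uniformly on $\mathcal T$. Write $\lambda=\lambda(X)$.
2. Given $(U,X)$, draw $(A,Z)\in[0,1]\times\mathcal T$ with density
$$f_\lambda(u,z\mid U)=1+c\,U^\top J(u)\{z+\xi(u)\}+\lambda\{g(u)-\tau z_1\}.$$
3. Given $(U,X)$ and independently of $(A,Z)$, draw $W\in\mathcal T$ with density $\kappa(w,U)=1+w^\top U/2\in\{1/2,2\}$.
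4. Using an independent uniform variable, generate $Y(u)\in\{\pm1\}$ with conditional mean $\bar h(u,U,\lambda)/\kappa(W,U)$, where
$$\bar h(u,U,\lambda)=\sigma\varphi(u)\{\lambda-e(u)+U^\top\zeta(u)\}.$$
Set $Y=Y(A)$.

The function $f_\lambda$ integrates to one, because $J\xi=c\,r^{m+1}\cos(2\pi v)\mathbf i$ and $g$ both integrate to zero. Step 4 shows that $f_\lambda-1$, $e$ and $\bar h$ are $O(c)$. So the laws are well defined and positivity holds. The conditional independences in Assumption 3.1 hold by construction.

In every model the estimates are
$$\hat h=0,\qquad\hat q(u,z,x)=1-\xi(u)^\top z.$$

**Step 3: Bridges and completeness.** Since $\operatorname{av}_z[(1-\xi^\top z)(z+\xi)]=0$, we have
$$\operatorname{av}_z[\hat q\,f_\lambda(u,z\mid U)]=1+\lambda e(u).\tag{8}$$
Also $\mathbb E[W\mid U,X]=U/2$ and $\mathbb E[U\mid W,X]=W/2$. The latter gives $p(u,z\mid w,x)=f_{\lambda(x)}(u,z\mid w/2)$. Therefore (1) holds with
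$$q_0=\frac{\hat q}{1+\lambda(x)e(u)},\qquad h_0=\sigma\varphi(u)\{\lambda(x)-e(u)+2w^\top\zeta(u)\}.$$
The dose-response curve is
$$\beta(u)=-\sigma\varphi(u)e(u).\tag{9}$$

For completeness, suppose that $\omega(z)=\omega_0+\omega_1^\top z$ satisfies $\operatorname{av}_z[\omega f_\lambda]=0$ for all $U\in\mathcal T$. The coefficient of $U$ is $cJ(\omega_1+\omega_0\xi)$. As $J$ is invertible, $\omega=\omega_0\hat q$, and (8) then forces $\omega_0=0$. Thus the $3\times3$ matrix $(f_\lambda(u,z\mid U))_{z,U}$ is invertible for every $u$.

The matrix $\kappa$ is also invertible, since averaging against it fixes constants and halves linear functions. Hence, given $(A,X)$, the joint probability matrix of any two of $U,Z,W$ is invertible. All completeness conditions hold, and both bridges are unique.

**Step 4: Smoothness and error bounds.** Implied constants in this step do not depend on $c$. Say that $F$ has *size $M$ at scale $\Delta\le1$* if $|F^{(j)}|\lesssim M\Delta^{-j}$ for $0\le j\le k$. This implies $\|F\|_{C^\alpha}\lesssim M\Delta^{-\alpha}$ for $\alpha\le k$. In a product, sizes multiply and the smaller scale applies.

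The entries of $rJ^{-1}$ are $1/(1+y^2)$ and $\pm y/(1+y^2)$, evaluated at $y=v/r$. So $J^{-1}$ has size $1/r$ at scale $r$. At this scale, therefore:

- $\xi$ has size $cr^m$;
- $g$ has size $c\theta_1$, and $e$ has size $c\theta$;
- $\zeta$ has size $c\theta_2r^{-m-1}\le c(1\wedge r^s/\eta)$.

The function $\varphi$ has size $c\ell^s$ at scale $\ell$. By (7), $\varphi e$ and $\varphi\zeta$ have size $c^2(\ell\wedge r)^s$ at scale $\ell\wedge r$. It follows that
$$\|h_0\|_{C^s}\lesssim c,\qquad|\bar h|\lesssim c,\qquad\|\hat q-1\|_{C^m}\lesssim c,\qquad|q_0-1|\lesssim c.$$
The functions $J$ and $J\xi$ have bounded derivatives, uniformly in $r$. Moreover, $\tau\le c^2$ and $\|g\|_{C^t}\lesssim c\theta_1r^{-t}\le c$. Hence $\|f_\lambda-1\|_{C^t}\lesssim c$. Assumption 3.2 holds for small $c$.

Next, $|\hat h-h_0|\lesssim\varphi$, whose $L_{1/\nu}$ norm is $O(c\eta\ell^\nu)=O(c\epsilon)$. Likewise,
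$$|\hat q-q_0|\lesssim|e|\lesssim\frac{c\theta}{1+v^2/r^2},$$
whose $L_{1/\nu}$ norm is $O(c\theta r^\nu)=O(c\delta)$. Thus Assumption 3.3 holds for small $c$, even without the projection.

**Step 5: Indistinguishability.** Given $X$, the density of $(A,Z,W,Y)$ at $(u,z,w,y)$ is
$$\operatorname{av}_U\big[f_\lambda(u,z\mid U)\{\kappa(w,U)+y\,\bar h(u,U,\lambda)\}\big].\tag{10}$$
Only the coefficient of $y$ involves $\sigma$. Since $c\,\zeta^\top J=\tau\mathbf i^\top$,
$$\operatorname{av}_{\lambda,U}\big[f_\lambda\cdot(\lambda-e+U^\top\zeta)\big]=(g-\tau z_1)-e+\tau(z_1+\xi_1)=0.$$
So the average of (10) over $\lambda=\pm1$ does not depend on $\sigma$.

Divide the range of $X$ into $n^2$ equal intervals, and give each an independent fair sign. Let $\lambda(x)$ equal this sign on the left half of the interval and its negative on the right half. Every such $\lambda$ has integral zero. Let $\mathbb M_\sigma$ be the law of the sample, averaged over the signs.

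With probability at least $1-\binom n2/n^2\ge1/2$, the $X_i$ fall in distinct intervals. Conditionally on such $X_i$, the values $\lambda(X_i)$ are independent fair signs. Thus $\mathbb M_+$ and $\mathbb M_-$ agree on this event, and their total variation distance is at most $1/2$.

By (9), the target depends only on $\sigma$. The estimates $\hat h,\hat q$ depend on neither $\sigma$ nor $\lambda$. Any test of $\sigma$ therefore errs with probability at least $1/4$ under one of the models. Consequently, every estimator has worst-case root MSE at least $|\varphi(a)e(a)|/2$ at $a$, and at least $\|\varphi e\|_{L_2}/2$ in integrated loss.

**Step 6: Choice of $r$.** For $0\le v\le(\ell\wedge r)/16$, we have $\varphi=c\eta$ and $e\ge c\theta_1+c^3\theta_2/2$. By (7), on this interval
$$\varphi e\gtrsim G(r)\wedge\eta\delta r^{-\nu}.$$
Taking $r=r_*$ gives $\mathfrak R_n(a)\gtrsim\rho$.

For integrated loss, take $r=\ell\vee\delta^{1/(\gamma+1/2)}$. Then $G(r)=\eta r^\gamma\ge\eta\delta r^{-1/2}$. Using $\eta\ell^{1/2}=\epsilon$, we obtain
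$$\mathfrak R_n^{\rm int}\gtrsim\eta\delta r^{-1/2}\ell^{1/2}=\eta\delta\wedge\epsilon\,\delta^{[\gamma]}.$$

**Step 7: Sampling terms.** These follow from the two-point and Assouad lemmas (Tsybakov, 2009, Chapter 2). Let $U,Z,W$ be constant, let $A$ be uniform and independent of $X$, and put $\hat q=q_0=1$.

First take $\hat h=0$ and $Y\in\{\pm1\}$ with conditional mean $h_0(A)$. For pointwise loss, use $h_0=\pm c\Delta^sB((u-a)/\Delta)$ with $\Delta=b_n\wedge\eta^{1/s}$. Both models are admissible. The Kullback–Leibler divergence between their sample laws is $O(nc^2\Delta^{2s+1})=O(c^2)$. Hence $\mathfrak R_n(a)\gtrsim b_n^s\wedge\eta$.

For integrated loss, let $h_0$ be a signed sum of $N=\lceil1/b_n\rceil$ disjoint bumps of width $1/N$ and height $c(\epsilon\wedge N^{-s})$. All sign choices are admissible, and changing one sign costs divergence $O(c^2)$. Assouad's lemma gives $\mathfrak R_n^{\rm int}\gtrsim b_n^s\wedge\epsilon$.

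Finally, take $X$ Bernoulli with mean $1/2\pm cn^{-1/2}$, and $Y=h_0=\hat h=X$. The divergence is $O(c^2)$, and the two constant curves differ by $2cn^{-1/2}$. This gives the term $n^{-1/2}$ in both losses. ∎
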